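\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{{\mathbb E}}
\newcommand{\pr}{{\bf P}}
\newcommand{\F}{{\cal F}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cX}{{\cal X}}
\newcommand{\tLambda}{{\tilde \Lambda}}
\newcommand{\ttau}{{\tilde \tau}}
\newcommand{\tD}{{\tilde D}}
\newcommand{\pfa}{\text{PFA}}
\newcommand{\arl}{\text{ARL}}
\newcommand{\add}{\text{ADD}}
\newcommand{\wadd}{\text{WADD}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Quickest Change Detection with Mismatched Ergodic Post-Change Models: Boosting a Weak Test to First-Order Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider quickest change detection when the pre-change data form a known Markov process with a positive transition density, and the post-change data form an independent stationary ergodic process whose law is unknown or wrongly modeled. The probability of ever raising an alarm without a change is bounded by $\alpha$. Under mild conditions on the change-point prior, we prove a dichotomy for every class of such post-change laws. Either each procedure with $\alpha<1$ has infinite average detection delay (ADD) under some member of the class, or a single family of procedures satisfies $\add/|\log\alpha|\to1/D$ under every member, where $D$ is the Kullback-Leibler (KL) rate. This limit cannot be improved even if the law is known. No mixing condition and no convergence rate in the law of large numbers are needed. In particular, a mismatched likelihood ratio that reaches one fixed level above 1 in finite mean time can be turned into a detector with no first-order mismatch penalty. For i.i.d.\ pre-change data, the same hypothesis gives first-order optimality under Lorden's criterion. The favorable case includes the class of all processes with summable strong mixing coefficients and $D>0$. The unfavorable case includes classes that are arbitrarily close in KL rate to an i.i.d.\ model and whose members are individually easy to detect.
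\end{abstract}

\section{Introduction}

A change detector watches a data stream and raises an alarm once the law of the stream appears to have changed. In network monitoring, fault diagnosis and similar tasks, normal operation is usually well understood. The anomalous data may have a form, and a memory, that nobody has modeled.

Quickest change detection seeks the smallest delay under a constraint on the probability of false alarm (PFA) or on the average run length (ARL) to false alarm. Its standard tools are the cumulative sum (CUSUM) procedure \cite{Page} and the Shiryaev-Roberts (SR) procedure \cite{Shiryaev,Roberts}. For independent and identically distributed (i.i.d.) samples with known laws, the optimal delay at ARL $\gamma$ is asymptotic to $\log\gamma/D_{10}$, where $D_{10}$ is the Kullback-Leibler (KL) divergence of the post-change law from the pre-change law \cite{Lorden}.

For dependent data, a law of large numbers for the log-likelihood ratio determines the typical delay but not its expectation. Optimality theorems have therefore assumed more: tail conditions on the log-likelihood ratio \cite{Bansal,Lai98}, quick convergence \cite{Lai81,TV05,T09}, or complete convergence \cite{T17,T19}. These conditions are sufficient, and they are imposed on the true likelihood ratio, which must be known at least up to a parameter.

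Wu and Yang \cite{WuYang} asked what happens when the post-change model is wrong. They stated that the average detection delay (ADD) of the mismatched CUSUM and SR procedures with threshold $A$ is asymptotically at most $\log A/(D_{10}-\tD_{11})$, provided that the KL rate $\tD_{11}$ between the true and assumed models is less than $D_{10}$. Cooper and Meyn \cite{Cooper} give refined expansions for mismatched CUSUM under renewal and large deviation assumptions. For independent data, the first-order penalty can be removed by learning the post-change law \cite{Liang,Halme,Ram}. For dependent data, it can be far larger than the formula suggests. Section V gives an ergodic example with $D_{10}>\tD_{11}$ and infinite CUSUM delay, so the convergence in probability assumed in \cite{WuYang} is not enough.

In this paper we determine exactly when the penalty can be removed, for Markov pre-change data and an arbitrary class of stationary ergodic post-change laws, with a PFA bound that holds for every prior. Call a stopping time a \emph{weak test} if its probability of ever stopping without a change is less than one. A value of $0.99$ will do. Our results are as follows.
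\begin{enumerate}
\item One family of procedures attains the optimal constant $1/D_{10}$ throughout the class if and only if one weak test has a finite mean throughout the class. Otherwise every procedure with $\pfa<1$ has infinite ADD somewhere in the class. The same holds for each moment of the delay (Theorem \ref{thm:main}). The prior must charge the first sample and have a logarithmic moment.
\item For i.i.d.\ pre-change data and $0<D_{10}<\infty$, the CUSUM and SR procedures with the true model attain Lorden's bound whenever any procedure does. A weak test with finite mean suffices (Theorem \ref{thm:cusum}).
\item A small $\tD_{11}$ guarantees nothing. We construct a class of binary processes with arbitrarily small $\tD_{11}$ in which each law is easy to detect when known, but every procedure with $\pfa<1$ has infinite ADD under some law (Theorem \ref{thm:no}).
\end{enumerate}
We know of no earlier necessary and sufficient condition of this kind. Unlike \cite{Lai98,TV05,T17}, we do not cover nonstationary post-change data.

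The main new tool is Lemma \ref{lem:boost}. It makes the PFA of a weak test exponentially small at a linear cost in time, and it uses only the stationarity of the post-change data. We call this boosting, by analogy with \cite{Schapire}. The other ingredients adapt known ideas. These are universal mixtures for testing and change detection \cite{Ryabko,Jacob}, the passage from one-sided tests to detectors \cite{Lorden}, and change-of-measure lower bounds \cite{Lai98}. Theorem \ref{thm:no} is in the spirit of Shields' theorem that universal redundancy rates do not exist \cite{Shields}.

\section{Problem Formulation}

Logarithms are natural. We set $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

\subsection{System Model}

The samples $X_1,X_2,\ldots$ take values in a standard Borel space $\cX$ with a $\sigma$-finite reference measure $\mu$. Write $X_k^n=(X_k,\ldots,X_n)$ and $\F_n=\sigma(X_1^n)$.

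The pre-change process is Markov of order $d\ge0$, with a known, strictly positive transition density $f_0(y|x)$, $x\in\cX^d$. It need not be stationary or recurrent. Let $\pr^x$ be its law when $X_1^d=x$, and let $\pr_\infty$ be its law under some fixed initial distribution. The case $d=0$ is that of i.i.d.\ pre-change data.

The post-change process has a stationary ergodic law $Q$, with expectation $\E_Q$. Under $\pr_k$, the samples $X_1^{k-1}$ follow $\pr_\infty$, and $(X_k,X_{k+1},\ldots)$ is independent of them and has law $Q$. This is the conditionally independent model of \cite{Cooper}. The change point $\theta$ has a prior $(\pi_k)$ with $\pi_1>0$, and $\E$ denotes expectation under $\pr=\sum_k\pi_k\pr_k$.

For $m\ge d$, let $D_m$ be the KL divergence of $Q(X_{m+1}\in\cdot\,|X_1^m)$ from $f_0(\cdot|X_{m-d+1}^m)$, averaged under $Q$. By stationarity and convexity, $D_m$ is nondecreasing. The KL rate is
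\begin{align}
D_{10}=D_{10}(Q)=\sup_{m\ge d}D_m\in[0,\infty].
\end{align}
Suppose $D_{10}<\infty$. Then the $Q$-law of $X_1^n$ has a density $\Lambda_{1:n}$ with respect to the law that draws $X_1^d$ from $Q$ and continues with $f_0$. The generalized Shannon-McMillan-Breiman theorem \cite{Barron}, which applies to a stationary ergodic process and a time-homogeneous Markov reference measure, states that
\begin{align}\label{eqn:smb}
n^{-1}\log\Lambda_{1:n}\to D_{10}\qquad Q\text{-a.s.}
\end{align}
We write $\Lambda_{k:n}$ for the same likelihood ratio evaluated on $X_k^n$.

\subsection{Detection Procedures}

A procedure is a stopping time $\delta$ with values in $\{1,2,\ldots,\infty\}$. Its false alarm metrics are
\begin{align}
\pfa(\delta)=\sup_x\pr^x(\delta<\infty),\qquad \arl(\delta)=\inf_x\E^x\delta .
\end{align}
This is the global PFA studied in \cite{T09}. The bound $\pfa(\delta)\le\alpha$ says that $\pr(\delta<\theta)\le\alpha$ for every prior and every initial state. The delay metrics are, for $r>0$,
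\begin{align}
\add_r(\delta;Q)&=\E\left[(\delta-\theta+1)^r\,|\,\delta\ge\theta\right],\\
\wadd(\delta;Q)&=\sup_k\ \text{ess sup}\ \E_k\left[(\delta-k+1)^+\,|\,\F_{k-1}\right].
\end{align}
The second one is Lorden's worst-case delay. We write $\add$ for $\add_1$.

For a stopping time $\tau$ and $j\ge0$, let $\tau_j=\tau(X_{j+1},X_{j+2},\ldots)$. We call it copy $j$ of $\tau$, and say that it fires at time $j+\tau_j$. Under $\pr^x$, given $\F_{j+d}$, the shifted sequence has law $\pr^y$ with $y=X_{j+1}^{j+d}$. Hence
\begin{align}\label{eqn:shift}
\pr^x(\tau_j<\infty\,|\,\F_j)\le\pfa(\tau).
\end{align}

The CUSUM and SR procedures with the true model are
\begin{align}
\delta_c(A)=\inf\Big\{n:\max_{k\le n}\Lambda_{k:n}\ge A\Big\},\qquad
\delta_s(A)=\inf\Big\{n:\sum_{k\le n}\Lambda_{k:n}\ge A\Big\}.
\end{align}

\subsection{Detection Procedures with Mismatched Models}

A mismatched model is any sequence of conditional densities $\tilde f_{1,i}$. Its likelihood ratio is
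\begin{align}
\tLambda_{1:n}=\prod_{i=d+1}^n\frac{\tilde f_{1,i}(X_i|X_1^{i-1})}{f_0(X_i|X_{i-d}^{i-1})}.
\end{align}
Replacing $\Lambda$ by $\tLambda$ gives the mismatched CUSUM and SR procedures. As in \cite{WuYang}, $\tD_{11}$ is the limit in $Q$-probability of $n^{-1}\log(\Lambda_{1:n}/\tLambda_{1:n})$, when it exists.

A stopping time $\tau$ is a \emph{weak test} if $\pfa(\tau)<1$. Every mismatched model supplies one. Indeed, for $A_0>1$, Ville's inequality for nonnegative martingales shows that
\begin{align}\label{eqn:ttau}
\ttau=\inf\{n:\tLambda_{1:n}\ge A_0\}
\end{align}
has $\pfa(\ttau)\le1/A_0$.

A class $\cQ$ of stationary ergodic laws is \emph{$r$-detectable} if there is one weak test $\tau$ with $\E_Q\tau^r<\infty$ for every $Q\in\cQ$. These moments need not be bounded over the class.

\section{PFA and ARL of the Boosted Procedures}

In this section we fix a weak test $\tau$ and build detection procedures from it. Put
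\begin{align}
a=\pfa(\tau),\qquad \epsilon=(1-a)/2,\qquad q=a+\epsilon=1-\epsilon .
\end{align}

\subsection{Boosting a Weak Test}

The obvious way to reduce the PFA is to restart $\tau$ whenever it fires and to wait for several firings. This fails for dependent data, because the process seen from a firing time no longer has law $Q$. In Section V-A, two successive runs already take infinite mean time.

Instead we let many copies of $\tau$ vote. The time scale on which they fire is unknown, so the vote is repeated on longer and longer scales. Infinitely many votes could accumulate too many false alarms. We prevent this by opening a new vote only after most copies from the previous vote have fired.

Fix an integer $K\ge1$ and set $t_1=K$. If $t_i<\infty$, stage $i$ uses the copies with indices in $J_i=\{t_i,\ldots,2t_i-1\}$ and the deadline $\ell_i=t_i/K$.
\begin{itemize}
\item Stage $i$ \emph{succeeds} if at least $qt_i$ indices $j\in J_i$ have $\tau_j\le\ell_i$. This is known by time $3t_i$.
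\item The next stage starts at $t_{i+1}$, the smallest multiple $t\ge3t_i$ of $K$ such that at least $qt_i$ of the copies in $J_i$ have fired by time $t$. If there is no such $t$, there are no more stages.
\end{itemize}
Each $t_i$ is a stopping time, and so is
\begin{align}
B_K=\inf\{3t_i:\ t_i<\infty\text{ and stage }i\text{ succeeds}\}.
\end{align}

\begin{lemma}\label{lem:boost}
For every $K\ge1$,
\begin{align}\label{eqn:boostpfa}
\pfa(B_K)\le\epsilon^{-1}e^{-2\epsilon^2K}.
\end{align}
Moreover, there is a random variable $M$ with values in $\{1,2,\ldots,\infty\}$ such that $B_K\le12KM$ for all $K$, and
\begin{align}\label{eqn:boosttail}
Q(M>m)\le\frac2\epsilon\,Q(\tau>m)
\end{align}
for every stationary law $Q$ and every integer $m\ge1$.
\end{lemma}

\begin{IEEEproof}
We first work under $\pr^x$. Condition on $\F_t$ on the event $\{t_i=t\}$, and put $\ell=t/K$. By \eqref{eqn:shift}, the conditional mean of the number of copies in $J_i$ that ever fire is at most $at$. By Markov's inequality, $t_{i+1}<\infty$ has conditional probability at most $a/q$. The expected number of stages is therefore at most
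\begin{align}\label{eqn:stages}
\sum_{i\ge1}(a/q)^{i-1}=q/\epsilon\le1/\epsilon.
\end{align}

To bound the probability of success, we split $J_i$ into residue classes, as in \cite{Hoeffding}. For $0\le u<\ell$, let
\begin{align}
Y_u=\sum_{v=0}^{K-1}{\bf 1}\{\tau_{t+u+v\ell}\le\ell\}.
\end{align}
The term with index $v$ is $\F_{t+u+(v+1)\ell}$-measurable, and its conditional mean given $\F_{t+u+v\ell}$ is at most $a$. Applying Hoeffding's lemma to one term at a time gives, for $s>0$,
\begin{align}
\E^x\big[e^{s(Y_u-Ka)}\,\big|\,\F_t\big]\le e^{Ks^2/8}.
\end{align}
By convexity, the same bound holds for $\bar Y=\ell^{-1}\sum_uY_u$. The stage succeeds exactly when $\bar Y\ge qK$. Taking $s=4\epsilon$ bounds the conditional probability of this event by $e^{-2\epsilon^2K}$. Together with \eqref{eqn:stages}, this proves \eqref{eqn:boostpfa}.

Next, let $M$ be the smallest integer $m\ge1$ such that
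\begin{align}\label{eqn:M}
\#\{0\le j<n:\tau_j>m\}\le\epsilon n/2\qquad\text{for all }n\ge1 .
\end{align}
The maximal ergodic inequality states that, for a nonnegative stationary sequence $(Z_j)$, the supremum of the averages $n^{-1}\sum_{j<n}Z_j$ exceeds $c>0$ with probability at most $\E Z_0/c$. Taking $Z_j={\bf 1}\{\tau_j>m\}$ gives \eqref{eqn:boosttail}.

Suppose $M<\infty$. By \eqref{eqn:M} with $n=2t_i$, at least $qt_i$ indices in $J_i$ have $\tau_j\le M$. These copies have fired by time $2t_i+M$. Since $K\le t_i$,
\begin{align}
t_{i+1}\le\max\{3t_i,\ 2t_i+M+K\}\le3t_i+M .
\end{align}
Thus every stage takes place, and the first stage with $t_i\ge KM$ has $t_i\le4KM$. That stage has $\ell_i\ge M$, so it succeeds. Hence $B_K\le12KM$.
\end{IEEEproof}

\subsection{A Mixture of Mismatched Models}

Lemma \ref{lem:boost} controls the tail of the delay but has a poor constant. The next test has the right constant almost surely, with no control of the tail.

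For each $m\ge d$, fix a countable algebra that generates the $\sigma$-field of $\cX^{m+1}$. List all rational-valued simple functions on these algebras as $g_1,g_2,\ldots$, where $g_i$ is defined on $\cX^{m_i+1}$. With $m=m_i$, define
\begin{align}
z_i(x_1^{m+1})&=g_i(x_1^{m+1})-\log\int e^{g_i(x_1^m,y)}f_0(y|x_{m-d+1}^m)\,d\mu(y),\\
L_n&=\sum_{i\ge1}2^{-i}\exp\Big(\sum_{t=m_i+1}^nz_i(X_{t-m_i}^t)\Big).
\end{align}
Each $z_i$ is the bounded log-likelihood ratio of a mismatched model with finite memory. For $b>0$, let $U(b)=\inf\{n:L_n\ge e^b\}$.

\begin{lemma}\label{lem:mix}
We have $\pfa(U(b))\le e^{-b}$. For every stationary ergodic $Q$, we have $\sup_i\E_Qz_i\ge D_{10}$ and
\begin{align}
\limsup_{b\to\infty}U(b)/b\le1/D_{10}\qquad Q\text{-a.s.}
\end{align}
\end{lemma}

\begin{IEEEproof}
Under every $\pr^x$, $L_n$ is a nonnegative martingale with $L_0=1$. Ville's inequality gives the PFA bound.

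Fix $m\ge d$, and let $R$ be the law on $\cX^{m+1}$ that draws the first $m$ samples from $Q$ and the last from $f_0$. Since $\log u\le u-1$, every $i$ with $m_i=m$ satisfies
\begin{align}
\E_Qz_i\ge\E_Qg_i-\E_Re^{g_i}+1 .
\end{align}
By the variational formula for KL divergence, the supremum of the right side over all bounded measurable functions is $D_m$. Any such function can be approximated, in measure under both $Q$ and $R$, by a uniformly bounded sequence from our list. Hence $\sup_i\E_Qz_i\ge D_m$ for every $m$.

Birkhoff's theorem gives $\liminf_nn^{-1}\log L_n\ge\E_Qz_i$ almost surely for each $i$. This lower limit is therefore at least $D_{10}$, which proves the last claim.
\end{IEEEproof}

\subsection{PFA and ARL}

We run the two tests together:
\begin{align}\label{eqn:N}
N(b)=\min\{U(b+\log2),\,B_{K(b)}\},\qquad
K(b)=\Big\lceil\frac{b+\log(2/\epsilon)}{2\epsilon^2}\Big\rceil .
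\end{align}
The detection procedures start a copy of this test at every sample. For $0<\alpha<1$ and $\gamma>1$, let
\begin{align}
\delta_\alpha&=\inf_{k\ge1}\{k-1+N_{k-1}(b_k)\},\qquad b_k=\log\frac{k(k+1)}{\alpha},\label{eqn:dalpha}\\
\delta'_\gamma&=\inf_{k\ge1}\{k-1+N_{k-1}(\log(2\gamma))\}.\label{eqn:dgamma}
\end{align}
They depend on $f_0$ and $\tau$, but not on $Q$ or on the prior.

\begin{lemma}\label{lem:fa}
$\pfa(\delta_\alpha)\le\alpha$ and $\arl(\delta'_\gamma)\ge\gamma$.
\end{lemma}

\begin{IEEEproof}
Lemmas \ref{lem:boost} and \ref{lem:mix} give $\pfa(N(b))\le e^{-b}$. By \eqref{eqn:shift} and a union bound, $\pfa(\delta_\alpha)\le\sum_k\alpha/(k(k+1))=\alpha$. Likewise $\pr^x(\delta'_\gamma\le n)\le n/(2\gamma)$, so $\E^x\delta'_\gamma\ge\sum_{n\ge0}(1-n/(2\gamma))^+\ge\gamma$.
\end{IEEEproof}

\section{ADD with Mismatched Models}

We begin with two lower bounds that also apply to procedures that know $Q$. We then treat classes that are detectable and classes that are not.

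\subsection{Lower Bounds}

\begin{lemma}\label{lem:lower}
Suppose $D_{10}<\infty$ and $\pfa(T_\alpha)\le\alpha$. For every $k$ and every $0<c<1/D_{10}$,
\begin{align}
\lim_{\alpha\to0}\pr_k(T_\alpha\ge k+c|\log\alpha|)=1 .
\end{align}
Consequently, $\liminf_{\alpha\to0}\add_r(T_\alpha;Q)/|\log\alpha|^r\ge D_{10}^{-r}$.
\end{lemma}

\begin{IEEEproof}
Let $\nu$ draw the first $k-1+d$ samples as under $\pr_k$ and continue with $f_0$. Let $\pr'$ draw only the first $d$ samples as under $\pr_k$ and continue with $f_0$. Then $\pr'(T_\alpha<\infty)\le\alpha$.

Since $D_{10}<\infty$, the samples $X_{d+1}^{2d}$ have a density under $Q$. By stationarity, so do $X_1^d$. As $f_0>0$, it follows that $\nu$ has a density $\rho$ with respect to $\pr'$, and $\rho$ is $\F_{k-1+d}$-measurable.

Put $n=\lceil c|\log\alpha|\rceil$, which is at least $d$ for small $\alpha$. On $\F_{k+n-1}$, the density of $\pr_k$ with respect to $\pr'$ is $\rho\Lambda_{k:k+n-1}$. Choose $D'>D_{10}$ with $cD'<1$. For every $H>0$,
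\begin{align}
\pr_k(T_\alpha<k+n)\le He^{nD'}\alpha+\pr_k(\rho>H)+Q(\log\Lambda_{1:n}>nD').
\end{align}
Let $\alpha\to0$, use \eqref{eqn:smb}, and then let $H\to\infty$. This proves the first claim. The second follows from $\add_r\ge\sum_k\pi_k\E_k[((T_\alpha-k+1)^+)^r]$.
\end{IEEEproof}

Below, a randomized stopping time may use an auxiliary random variable that is independent of the data and whose law does not depend on $Q$.

\begin{lemma}\label{lem:window}
Suppose $d=0$ and $\arl(T_\gamma)\ge\gamma>1$. For any positive integers $w=w(\gamma)$, there are randomized stopping times $V=V_\gamma$ such that
\begin{align}
\pr_\infty(V\le w)\le2w/\gamma,\qquad \E_QV\le\wadd(T_\gamma;Q)\quad\text{for every }Q .
\end{align}
If $D_{10}<\infty$ and $0<c<1/D_{10}$, they also satisfy $Q(V>c\log\gamma)\to1$ as $\gamma\to\infty$. In particular, $\liminf_\gamma\wadd(T_\gamma;Q)/\log\gamma\ge1/D_{10}$.
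\end{lemma}

\begin{IEEEproof}
Put $w_1=w$ and $w_2=\lceil\log^2\gamma\rceil$. We have $\sum_k\pr_\infty(k\le T_\gamma<k+w_i)\le w_i$ and $\sum_k\pr_\infty(T_\gamma\ge k)\ge\gamma$. Hence some $k$ with $\pr_\infty(T_\gamma\ge k)>0$ satisfies
\begin{align}
\sum_{i=1}^2\frac{\pr_\infty(T_\gamma<k+w_i\,|\,T_\gamma\ge k)}{w_i}\le\frac2\gamma .
\end{align}
Draw $k-1$ auxiliary samples from $\pr_\infty$ conditioned on $\{T_\gamma\ge k\}$. Append the data to them, run $T_\gamma$, and let $V=T_\gamma-k+1$. Then $\pr_\infty(V\le w_i)\le2w_i/\gamma$, and $\E_QV$ is a conditional delay of $T_\gamma$ under $\pr_k$. This gives the first two claims.

Now let $n=\lceil c\log\gamma\rceil$, and choose $D'>D_{10}$ with $cD'<1$. For large $\gamma$ we have $n\le w_2$, so
\begin{align}
Q(V\le n)\le e^{nD'}\,2w_2/\gamma+Q(\log\Lambda_{1:n}>nD')\to0 .
\end{align}
\end{IEEEproof}

\subsection{Detectable Classes}

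\begin{theorem}\label{thm:main}
Consider the model of Section II. Let $r>0$, assume $\sum_k\pi_k(\log k)^r<\infty$, and let $\cQ$ be any class of stationary ergodic laws.
\begin{enumerate}
\item If $\cQ$ is not $r$-detectable, every procedure with $\pfa<1$ has $\add_r=\infty$ for some $Q\in\cQ$.
\item If $\cQ$ is $r$-detectable with weak test $\tau$, then every $Q\in\cQ$ has $D_{10}(Q)>0$. The procedures \eqref{eqn:dalpha} have $\pfa(\delta_\alpha)\le\alpha$ and satisfy
\begin{align}\label{eqn:main}
\lim_{\alpha\to0}\frac{\add_r(\delta_\alpha;Q)}{|\log\alpha|^r}=\frac1{D_{10}(Q)^r}\qquad\text{for every }Q\in\cQ .
\end{align}
No family with $\pfa\le\alpha$ has a smaller lower limit, even if it is designed for that $Q$.
\item If also $r\ge1$ in case 2, the procedures \eqref{eqn:dgamma} have $\arl(\delta'_\gamma)\ge\gamma$ and satisfy
\begin{align}\label{eqn:lorden}
\limsup_{\gamma\to\infty}\frac{\wadd(\delta'_\gamma;Q)}{\log\gamma}\le\frac1{D_{10}(Q)}\qquad\text{for every }Q\in\cQ .
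\end{align}
For $d=0$, no family with $\arl\ge\gamma$ has a lower limit below $1/D_{10}(Q)$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
A procedure $\delta$ with $\pfa(\delta)<1$ is itself a weak test, and $\add_r(\delta;Q)\ge\pi_1\E_Q\delta^r$. This proves part 1.

For part 2, fix $Q\in\cQ$. By Lemma \ref{lem:boost} and \eqref{eqn:N}, there is a constant $C$, depending only on $a$, such that
\begin{align}\label{eqn:dom}
\sup_{b\ge1}\frac{N(b)}b\le CM,\qquad \E_QM^r\le\frac2\epsilon\,\E_Q\tau^r<\infty .
\end{align}
Thus $G=\limsup_{b\to\infty}\E_Q[N(b)^r]/b^r$ is finite. The domination in \eqref{eqn:dom} permits the reverse Fatou lemma, and Lemma \ref{lem:mix} gives $G\le D_{10}^{-r}$.

Under $\pr_k$ we have $(\delta_\alpha-k+1)^+\le N_{k-1}(b_k)$, and the right side has the $Q$-law of $N(b_k)$. Also $b_k\ge|\log\alpha|$, and $\pr(\delta_\alpha\ge\theta)\ge1-\alpha$ by Lemma \ref{lem:fa}. For every $\eta>0$ and all small $\alpha$, we obtain
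\begin{align}
\frac{\add_r(\delta_\alpha;Q)}{|\log\alpha|^r}\le\frac{G+\eta}{1-\alpha}\sum_k\pi_k\Big(1+\frac{\log(k(k+1))}{|\log\alpha|}\Big)^r .
\end{align}
The sum tends to 1 by dominated convergence. The upper limit of the left side is therefore at most $G$. Since $G<\infty$, Lemma \ref{lem:lower} rules out $D_{10}=0$. The same lemma gives the matching lower bound for every family when $D_{10}<\infty$. When $D_{10}=\infty$, the lower bound is trivial.

For part 3, note that $\E_Q\tau<\infty$. Under $\pr_k$, the copy $N_{k-1}$ is independent of $\F_{k-1}$, so $\wadd(\delta'_\gamma;Q)\le\E_QN(\log(2\gamma))$. The bound on $G$ with $r=1$ gives \eqref{eqn:lorden}. Lemma \ref{lem:window} gives the last claim.
\end{IEEEproof}

Under the PFA constraint, a class for which no family attains the constant $1/D_{10}$ throughout does not even admit a procedure with finite ADD throughout. Taking $\tau$ from \eqref{eqn:ttau} gives the consequence for a mismatched model.

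\begin{corollary}\label{cor:mismatch}
Fix a mismatched model and a level $A_0>1$, and let $r$ and the prior be as in Theorem \ref{thm:main}. The procedures $\delta_\alpha$ built from $\ttau$ satisfy \eqref{eqn:main} for every stationary ergodic $Q$ with $\E_Q\ttau^r<\infty$.
\end{corollary}

The mismatch rate $\tD_{11}$ does not enter this result and need not exist. For $r=1$, it suffices that $\sum_nQ(\tLambda_{1:n}<A_0)<\infty$. By comparison, complete convergence \cite{T17} requires in particular that the true likelihood ratio satisfy
\begin{align}\label{eqn:complete}
\sum_nQ\big(\log\Lambda_{1:n}<n(D_{10}-\eta)\big)<\infty\qquad\text{for every }\eta>0 .
\end{align}

For a large nonparametric class, no post-change model is needed. Define the strong mixing coefficient $\kappa(n)$ of $Q$ as the supremum of $|Q(E\cap F)-Q(E)Q(F)|$ over $j\ge1$, $E\in\F_j$ and $F\in\sigma(X_{j+n},X_{j+n+1},\ldots)$. A stationary law with $\kappa(n)\to0$ is ergodic.

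\begin{corollary}\label{cor:mixing}
The class of all stationary laws with $\sum_n\kappa(n)<\infty$ and $D_{10}>0$ is $1$-detectable. Hence parts 2 and 3 of Theorem \ref{thm:main} apply to it with $r=1$.
\end{corollary}

\begin{IEEEproof}
We show that $U(1)$ has a finite mean, by an estimate of a known type \cite{Berbee}. By Lemma \ref{lem:mix}, some $z_i$ has mean $\zeta>0$ under $Q$. Let $|z_i|\le c$ and $m=m_i$. Fix an integer $h$ with $(h-2)\zeta/2-2c\ge1$.

For $\ell>m$, split the first $h\ell$ terms $z_i(X_{t-m}^t)$ into $h$ consecutive blocks of length $\ell$. Call a block bad if its sum is below $\zeta\ell/2$. Terms at distance $n>m$ have covariance at most $4c^2\kappa(n-m)$ in absolute value. A block sum thus has variance $O(\ell)$, and the block is bad with probability $O(1/\ell)$. Two nonadjacent blocks are both bad with probability at most $O(\ell^{-2})+\kappa(\ell-m)$.

If there is no such pair, at most two blocks are bad and the total sum is at least $\ell$. For $\ell\ge1+i\log2$, this forces $U(1)\le m+h\ell$. Hence
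\begin{align}
Q(U(1)>m+h\ell)\le h^2\big(O(\ell^{-2})+\kappa(\ell-m)\big),
\end{align}
which is summable in $\ell$.
\end{IEEEproof}

We next show that the classical procedures do not need \eqref{eqn:complete} either, provided that they use the true model.

\begin{theorem}\label{thm:cusum}
Suppose $d=0$, and let $Q$ be stationary ergodic with $0<D_{10}<\infty$. If some family with $\arl\ge\gamma$ satisfies $\wadd/\log\gamma\to1/D_{10}$, then so do $\delta_c(\gamma)$ and $\delta_s(\gamma)$, and both have $\arl\ge\gamma$. This is the case whenever some weak test has a finite mean under $Q$.
\end{theorem}

\begin{IEEEproof}
Under $\pr_\infty$, the process $\sum_{k\le n}\Lambda_{k:n}-n$ is a martingale. Optional stopping gives $\arl(\delta_c(A))\ge\arl(\delta_s(A))\ge A$, as in \cite{WuYang}. Ignoring the starting points before the change can only delay CUSUM. Hence both procedures have $\wadd\le\E_Q\delta_c(A)$.

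Write $\delta_c=\delta_c(A)$, $b=\log A$ and $D=D_{10}$. We bound $\E_Q\delta_c=\sum_{n\ge0}Q(\delta_c>n)$ in three ranges as $A\to\infty$, using that $\Lambda_{1:n}<A$ on $\{\delta_c>n\}$.

1) $n\le9b/D$. By \eqref{eqn:smb}, $Q(\delta_c>(1+\eta)b/D)\to0$ for every $\eta>0$. This range contributes at most $b/D+o(b)$.

2) $9b/D<n\le w$, where $w=\lceil A^3\rceil$. Apply Lemma \ref{lem:window} to the given family with $\gamma=A^8$. Then $\E_QV\le8b/D+o(b)$, while $Q(V>cb)\to1$ for every $c<8/D$. The second fact gives $\E_Q(8b/D-V)^+=o(b)$, and the first then gives $\E_Q(V-8b/D)^+=o(b)$. A change of measure on $\{V\le n<\delta_c\}$ yields
\begin{align}
Q(\delta_c>n)\le Q(V>n)+A\,\pr_\infty(V\le w)\le Q(V>n)+2wA^{-7}.
\end{align}
This range contributes $o(b)+O(1/A)$.

3) $n>w$. Let $\ell=\lceil3b/(2D)\rceil$. By \eqref{eqn:smb}, for large $A$,
\begin{align}
\pr_\infty(\Lambda_{1:\ell}\ge A)\ge A^{-2}\,Q(A\le\Lambda_{1:\ell}\le A^2)\ge A^{-2}/2 .
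\end{align}
Disjoint blocks of $\ell$ samples are independent under $\pr_\infty$, so
\begin{align}
Q(\delta_c>n)\le A\,\pr_\infty(\delta_c>n)\le A(1-A^{-2}/2)^{\lfloor n/\ell\rfloor}.
\end{align}
The sum over $n>w$ is $O(\ell A^3e^{-A/(2\ell)})=o(1)$.

Altogether, $\E_Q\delta_c\le b/D+o(b)$. Lemma \ref{lem:window} gives the matching lower bound. The last sentence of the theorem follows from part 3 of Theorem \ref{thm:main}.
\end{IEEEproof}

\subsection{A Class That Is Not Detectable}

One might hope for a single procedure that works for every law that is detectable on its own. We now rule this out, even very close to an i.i.d.\ model.

We use the following construction. Take countably many labeled words $B$, with positive probabilities $P(B)$ and finite mean length $\bar\ell$. Their \emph{stationary concatenation} starts at any given position of the word $B$ with probability $P(B)/\bar\ell$, and continues with independently drawn words. It is a function of an irreducible stationary Markov chain on pairs of a word and a position. It is therefore stationary and ergodic.

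\begin{theorem}\label{thm:no}
Let the pre-change samples be i.i.d.\ fair bits, and let the mismatched model be i.i.d.\ Bernoulli$(p)$, with $0<p<1$ and $p\ne1/2$. For every $0<\sigma<1$ there are stationary ergodic laws $Q_\omega$, indexed by infinite binary sequences $\omega$, with the following properties. Here ``almost every'' refers to fair coin tossing.
\begin{enumerate}
\item Every $Q_\omega$ has $\tD_{11}\le\sigma$ and has its own weak test with an exponential tail. Thus Theorem \ref{thm:cusum} and part 2 of Theorem \ref{thm:main} apply to each $Q_\omega$ separately.
\item Every procedure $\delta$ with $\pfa(\delta)<1$ has $\add(\delta;Q_\omega)=\infty$ for almost every $\omega$.
\item For every family with $\arl(T_\gamma)\ge\gamma$ and almost every $\omega$, we have $\wadd(T_\gamma;Q_\omega)\ge\gamma^{1-\sigma}$ for all sufficiently large $\gamma\in\{2,4,8,\ldots\}$.
\end{enumerate}
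\end{theorem}

\begin{IEEEproof}
Put $\beta=\sigma/3$, and let $\eta>0$ be small. With probability $1-\eta$, a word is a single Bernoulli$(p)$ bit. With probability $\eta$, it is the prefix $\omega_1^L$, where the length $L\ge1$ has probability proportional to $L^{-2-\beta}$. Let $Q_\omega$ be the stationary concatenation.

1) Condition on the locations and lengths of the prefix words. The other positions then follow the mismatched model. Each position in a prefix word adds at most $-\log\min\{p,1-p\}$ to the KL divergence. The expected fraction of such positions is $O(\eta)$. By convexity, $\tD_{11}=O(\eta)$ uniformly in $\omega$.

Choose $s\in(0,1)$ with $(2+\beta)(1-s)>2$, so that $\sum_B|B|P(B)^{1-s}<\infty$. Strict concavity gives $p^{1-s}+(1-p)^{1-s}<2^s$. We can therefore choose $z\in(2^{-s},1)$, and then $\eta$ small, so that
\begin{align}
\phi=\sum_BP(B)^{1-s}z^{|B|}<1 .
\end{align}
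The string $X_1^n$ is determined by the first word, the starting position, and the subsequent words up to the one containing time $n$. The words strictly between the first and the last have total length less than $n$. We sum over these descriptions and use $(u+v)^{1-s}\le u^{1-s}+v^{1-s}$. The first and last words contribute a bounded factor, and we get
\begin{align}
\sum_{x\in\{0,1\}^n}Q_\omega(X_1^n=x)^{1-s}\le C_1z^{-n}\sum_{j\ge0}\phi^j=C_2z^{-n}.
\end{align}
Hence $\E_{Q_\omega}\Lambda_{1:n}^{-s}\le C_2(2^sz)^{-n}$, where $2^sz>1$. By Markov's inequality, the weak test $\inf\{n:\Lambda_{1:n}\ge2\}$ has an exponential tail.

2) For each $0\le j<n$, the process starts at position $j+1$ of a prefix word of length at least $2n$ with probability at least $cn^{-1-\beta}$, where $c>0$ is a constant. These events are disjoint, and on each of them $X_1^n=\omega_{j+1}^{j+n}$. For a randomized stopping time $V$, let $\varphi_n(x)$ be the probability that $V>n$ when $X_1^n=x$. Then
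\begin{align}\label{eqn:key}
Q_\omega(V>n)\ge cn^{-\beta}F_n(\omega),\qquad F_n(\omega)=\frac1n\sum_{j=0}^{n-1}\varphi_n(\omega_{j+1}^{j+n}).
\end{align}
Take $V=\delta$. The term with index $j$ equals 1 if $\delta$ never stops on $(\omega_{j+1},\omega_{j+2},\ldots)$. By Birkhoff's theorem, $\liminf_nF_n(\omega)\ge1-\pfa(\delta)>0$ for almost every $\omega$. Since $\beta<1$, summing \eqref{eqn:key} gives $\E_{Q_\omega}\delta=\infty$. As $\pi_1>0$, the ADD is infinite.

3) Take $V$ from Lemma \ref{lem:window} with $w=n=\lceil\gamma^{1-\beta}\rceil$. The mean of $1-F_n(\omega)$ over $\omega$ is $\pr_\infty(V\le n)\le4\gamma^{-\beta}$. By Markov's inequality and the Borel-Cantelli lemma, almost every $\omega$ has $F_n(\omega)\ge1/2$ for all large $\gamma\in\{2,4,8,\ldots\}$. For these $\gamma$,
\begin{align}
\wadd(T_\gamma;Q_\omega)\ge nQ_\omega(V>n)\ge\frac c2\,\gamma^{(1-\beta)^2}.
\end{align}
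The claim follows because $(1-\beta)^2>1-\sigma$.
\end{IEEEproof}

\section{Examples}

Three analytical examples, all with $d=0$, show what the preceding results add and where they stop.

\subsection{The Mismatched CUSUM Fails and Boosting Succeeds}

On $\{-1,0,1\}$, take $f_0=(\frac12,\frac14,\frac14)$ and the i.i.d.\ model $\tilde f_1=(\frac14,\frac14,\frac12)$. Then $\tLambda_{k:n}=2^{X_k+\cdots+X_n}$. For $m\ge1$, form a word by repeating $m$ times the pattern of $m$ zeros followed by $1,-1$, and appending a final $1$. Its length is $(m+1)^2$ and its sum is 1. Give it probability proportional to $m^{-9/2}$, and let $Q$ be the stationary concatenation. Take $\theta=1$. The convergence assumptions of \cite{WuYang} hold, and $D_{10}-\tD_{11}=(\log2)/\bar\ell>0$.

Let $R$ be the number of samples observed from the first word. Then
\begin{align}
Q(R>n)\propto\sum_mm^{-9/2}\big((m+1)^2-n\big)^+=\Theta(n^{-3/4}).
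\end{align}
For $k\le n\le R$ we have $\tLambda_{k:n}\le2$. Thus the mismatched CUSUM with any $A>2$ stops after time $R$ and has infinite ADD. The mismatched SR procedure cannot stop before $\min\{R,A/2\}$, so its ADD is at least of order $A^{1/4}$.

Now take $\ttau$ with $A_0=2$. From a position holding $0$ or $1$, it stops within $m+1$ steps. From each of the $m$ positions holding $-1$, it stops within $(m+1)^2+m'+1$ steps, where $m'$ is the parameter of the next word. Since $\sum_mm^3m^{-9/2}<\infty$, summing over positions gives $\E_Q\ttau<\infty$. By Corollary \ref{cor:mismatch}, the procedure boosted from the same wrong model is first-order optimal. Simple restarting would not work, since two successive runs of $\ttau$ always take at least $R$ steps.

\subsection{Optimality without Complete Convergence}

Let the pre-change samples be standard normal. After the change, let $X_n=s_n+\xi_n$, where the $\xi_n$ are i.i.d.\ standard normal and $(s_n)$ is an independent stationary ergodic signal with $s_n\ge1$. The i.i.d.\ model ${\cal N}(1,1)$ gives $\log\tLambda_{1:n}\ge n/2+\sum_{i\le n}\xi_i$, so $\ttau$ has an exponential tail. The class of all these laws is therefore $r$-detectable for every $r$.

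Condition \eqref{eqn:complete} can fail in this class. Let $(s_n)$ be the stationary concatenation of words made of $L$ ones followed by $L$ twos, where $L$ has finite mean and infinite variance. The mean of $X_1$ is $3/2$, so $D_{10}\ge9/8$. Convexity gives $D_{10}\le2$. The probabilities of the events $E_n=\{s_1=\cdots=s_n=1\}$ are not summable. Given $E_n$, the ratio $\Lambda_{1:n}/\tLambda_{1:n}$ has mean 1, and $n^{-1}\log\tLambda_{1:n}$ concentrates at $1/2$. Hence $Q(\log\Lambda_{1:n}<n\,|\,E_n)\to1$, and the series in \eqref{eqn:complete} diverges for $\eta=1/8$. Theorem \ref{thm:cusum} nevertheless shows that CUSUM and SR with the true model are first-order optimal.

\subsection{The Mixing Condition Cannot Be Relaxed to $O(1/n)$}

Let the pre-change samples be fair bits. Independently mark each integer interval of length $L$ with probability $L^{-3}/2$. Under $Q$, samples covered by a marked interval are independent fair bits, and the others equal 1. A sample is uncovered with positive probability, so $0<D_{10}\le\log2$.

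The probability that some marked interval contains both $j$ and $j+n$ is $\Theta(1/n)$. Deleting all such intervals makes the samples up to time $j$ independent of those from time $j+n$ on. Hence $\kappa(n)=O(1/n)$.

With probability at least $c/n$, for a constant $c>0$, the first $n$ samples are all covered. Every randomized stopping time therefore satisfies
\begin{align}\label{eqn:dark}
Q(V>n)\ge(c/n)\,\pr_\infty(V>n).
\end{align}
It follows that no weak test has a finite mean, even if it is designed for this $Q$.

Under the ARL constraint, take $V$ from Lemma \ref{lem:window} with $w=\lceil\sqrt\gamma\rceil$. In $\E_QV=\sum_nQ(V>n)$, use that lemma for $n<\log^2\gamma$ and \eqref{eqn:dark} for $\log^2\gamma\le n\le w$. Every family then satisfies
\begin{align}
\liminf_{\gamma\to\infty}\wadd/\log\gamma\ge1/D_{10}+c/2 .
\end{align}
A deterministic alarm at time $\lceil\gamma\rceil$ has finite delay. Thus finite delay at a finite ARL cannot replace the weak test in Theorem \ref{thm:main}.

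\section{Conclusions}

For Markov pre-change data with a positive transition density and independent stationary ergodic post-change data, we have characterized the classes on which one family of procedures attains the delay constant $1/D_{10}$ under a global PFA constraint. They are the classes on which a single weak test has a finite mean. A mismatched model that supplies such a test need cost nothing to first order, whatever its KL distance from the truth. Without such a test, infinite ADD is unavoidable, and this can happen at arbitrarily small KL distance.

The limits are pointwise in the post-change law, and the boosted procedures are not recursive. Under the ARL constraint, we have proved only the sufficiency of a weak test, and we have proved the matching lower bound only for i.i.d.\ pre-change data.

\end{document}
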